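# The price of model selection for the stationary density of a strongly mixing process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the marginal density of a stationary process, observed at $n$ integer times or on $[0,n]$, by selecting one of $N$ linear models. The density has a known upper bound, the models satisfy the usual comparison between the supremum and $\mathbb L_2$ norms, and the strong mixing coefficients are at most $(1+\tau)^{-(1+\theta)}$ for a known $\theta>1$. Set $c_\theta=(1+\theta)/(2\ln 2)$ and $n_c=\exp\sqrt{(\ln^2n-c^{-1}\ln N)_+}$. For $\kappa<c<c_\theta$ and $\ln N\le\kappa\ln^2n$, we prove an oracle inequality in which a model of dimension $D$ costs $D/n+\sqrt D\,\ln n/n_c$. For $c>c_\theta$, we exhibit collections on which no estimator improves on $\min(1,D/n+\sqrt D/n_c)$. We deduce the exact minimax exponent for a Sobolev density depending on one unknown variable among $\exp(\kappa\ln^2n)$, for $\kappa<c_\theta$. Beyond an explicit value of $\kappa$, it is given by the nonparametric *testing* rate at a reduced sample size, whereas under absolute regularity it remains the usual exponent. In discrete time, we also show that penalties depending only on the dimension can force projection estimators to pay $D/n_c$.

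**Mathematics Subject Classification.** 62G07, 62C20, 60G10.

**Keywords and phrases.** Adaptive estimation, model selection, strong mixing, median of means, continuous time, discrete time.

## 1. Introduction

Let $(X_\tau)$ be a strictly stationary process with marginal density $f$, observed for $\tau=1,\dots,n$ or for $\tau\in[0,n]$. We are given $N$ linear spaces $S_m$ of dimensions $D_m$. The projection estimator on $S_m$ has a quadratic risk of order at most $\|f-f_m\|^2+D_m/n$, where $f_m$ is the projection of $f$. We ask how much more must be paid when the best space is unknown.

For independent observations and a bounded density, the additional cost is of order $\ln N/n$; see Birgé and Massart [4]. Under absolute regularity ($\beta$-mixing), Berbee's lemma [3] replaces blocks of data by independent ones, outside an event that does not depend on the model. This coupling underlies the adaptive procedures of Tribouley and Viennet [18], Comte and Merlevède [6], Lerasle [12] and Asin and Johannes [2].

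Strong mixing ($\alpha$-mixing) provides no such coupling. In this case Comte and Merlevède [6] treat at most $n^\epsilon$ regular models. They need either a Lipschitz condition on the joint densities together with $\theta>2\epsilon+5$, or geometric mixing and a penalty of order $D_m\ln n/n$. Their result for exponentially many models requires absolute regularity. Ammous, Dedecker and Duval [1] later obtained Sobolev rates under strong mixing, up to logarithms.

Large collections can be handled at geometric mixing rates through exponential and maximal inequalities [14, 20]. At arithmetical rates, deviation inequalities have a polynomial remainder [16], so a union bound covers only polynomially many models. The uniform median-of-means bound of Lovas and Tukora [13] requires the supremum over the class to be small on a single block. The maximal inequalities of Deb and Mukherjee [7] assume absolute regularity.

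We show that, under arithmetical strong mixing with $\theta>1$, the worst-case cost of a model of dimension $D$ has the form
$$\frac Dn+\frac{\sqrt D}{n_c},\qquad n_c=\exp\sqrt{\Big(\ln^2n-\frac{\ln N}{c}\Big)_+}. \tag{1.1}$$
The upper bound has an extra factor $\ln n$ in the second term. It holds for $c<c_\theta=(1+\theta)/(2\ln2)$ and $\ln N\le\kappa\ln^2n$ with $\kappa<c$. The lower bound holds for every $c>c_\theta$, on explicit collections, as long as (1.1) is at most one. Together they determine the exponents of $n$.

Formula (1.1) has three features.

* The number of models reduces the sample size from $n$ to $n_c$, instead of adding $\ln N/n$ to the risk.
* This reduction affects only a term in $\sqrt D$. The usual nonparametric rate therefore survives up to an explicit superpolynomial number of models, and is then replaced by a testing rate (Corollary 3.4).
* Classical penalization does not achieve (1.1). It can be forced to pay $D/n_c$ (Proposition 5.1).

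Our estimator borrows medians of block statistics from Nemirovsky and Yudin [15], and split-sample quadratic confidence sets from Robins and van der Vaart [17]. Its pairwise comparisons follow Goldenshluger and Lepski [9] and Lecué and Lerasle [11]. The main probabilistic input is the Hilbert space covariance inequality of Dehling and Philipp [8]. The lower bound uses Ingster's second moment computation [10] and the stability of maximal correlation under products [5].

Section 2 describes the framework and the estimator. Section 3 contains the risk bounds. Section 4 treats some exponentially large collections, and Section 5 discusses penalties and the limits of the results. The proofs are in Section 6.

## 2. The framework

The process takes values in a $\sigma$-finite measure space $(E,\mu)$, and is jointly measurable in continuous time. Its marginal density satisfies $f\le B$ for a known $B$. The norm $\|\cdot\|$ is that of $\mathbb L_2(\mu)$, so $\|f\|^2\le B$.

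### 2.1. Mixing assumptions

Let $\alpha(\tau)$, $\beta(\tau)$ and $\rho(\tau)$ be the strong mixing, absolute regularity and maximal correlation coefficients between $\sigma(X_s,s\le0)$ and $\sigma(X_s,s\ge\tau)$. Recall that $2\alpha\le\beta$ and $4\alpha\le\rho$ (see [5]). We write $\gamma=1+\theta$ and assume

**[AR]** $\alpha(\tau)\le(1+\tau)^{-\gamma}$ for all $\tau\ge0$.

No assumption is made on joint densities or on sample paths.

### 2.2. Collections of models

The spaces $S_m\subset\mathbb L_2(\mu)$, $m\in\mathcal M$, have finite dimensions $D_m\ge1$, and $N=|\mathcal M|$. We assume

**[M]** $\|t\|_\infty\le\Phi\sqrt{D_m+D_{m'}}\,\|t\|$ for all $m,m'$ and all $t\in S_m+S_{m'}$.

This follows from condition [M2] of [6]. It holds for all spaces spanned by finite subsets of a uniformly bounded orthonormal system. We do not use the summability condition [M3] of [6].

### 2.3. The estimator

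The procedure depends on an integer $K$ and a constant $\lambda\ge1$. Put
$$q=\lfloor n/(4K)\rfloor,\qquad \eta_m=\lambda\sqrt{D_m}/q,$$
and discard the models with $D_m>q^2$.

For $1\le l\le 2K$, let $P_l(t)$ be the average of $t(X_\tau)$ over the time block $(2(l-1)q,(2l-1)q]$. Given an orthonormal basis $(\varphi_j)$ of $S_m$, the projection estimator on this block is
$$Y_l^m=\sum_jP_l(\varphi_j)\varphi_j.$$
Define the compact set
$$\mathcal C_m=\Big\{t\in S_m:\ \|t\|^2\le B,\ \ |\langle Y^m_{2k-1}-t,\,Y^m_{2k}-t\rangle|\le\eta_m\text{ for at least }\tfrac{3K}4\text{ indices }k\le K\Big\}.$$
Let $\delta_m$ be its diameter, with $\delta_m=\infty$ if it is empty. Let $t_m$ be a measurably chosen element of smallest norm, with $t_m=0$ if the set is empty or the model was discarded.

Models are compared through
$$T(m,m')=\operatorname*{median}_{k\le K}\Big(\langle Y^{m'}_{2k-1},Y^{m'}_{2k}\rangle-\langle Y^m_{2k-1},Y^m_{2k}\rangle\Big),$$
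$$\operatorname{crit}(m)=\max_{m'}\{T(m,m')-2\eta_{m'}\}+2\eta_m+\delta_m^2 .$$
The estimator is $\tilde f=t_{\hat m}$, where $\hat m$ minimizes $\operatorname{crit}$. If no model remains, $\tilde f=0$.

### 2.4. Sketch of proof

The scalar product of the errors made on two neighbouring blocks is of order $\sqrt{D_m}/q$, although each squared error may be of order $D_m/q$.

For a stretch of time, consider the list of models for which this product is often too large. The Hilbert space covariance inequality shows that the lists of two separated stretches overlap very little. Doubling a stretch of length $L$ therefore multiplies the size of the list by about $L^{-\gamma}$. Between the scales $q$ and $n$, these factors multiply to about $\exp(-c_\theta(\ln^2n-\ln^2q))$. The list becomes empty when this is less than $1/N$, which explains $n_c$.

It follows that $f_m\in\mathcal C_m$ for all $m$ simultaneously. Some of these sets may be large, but their diameters are observed and enter the criterion. We need a small diameter only for the best model, which is deterministic.

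## 3. Results for general collections of models

### 3.1. The oracle inequality

**Theorem 3.1.** *Assume* [AR] *with $\theta>1$,* [M] *and $f\le B$. Let $0<\kappa<c<c_\theta$. There are constants $C_1,\lambda,C,n_0$, depending only on $(\theta,B,\Phi,\kappa,c)$, with the following property. Suppose that $n\ge n_0$ and $\ln N\le\kappa\ln^2n$, and let $K$ be the power of two such that*
$$C_1\frac{n\ln n}{n_c}\le K<2C_1\frac{n\ln n}{n_c}. \tag{3.1}$$
*Then, in discrete and in continuous time,*
$$\mathbb E\|\tilde f-f\|^2\le\inf_{m\in\mathcal M}\Big\{6\|f-f_m\|^2+C\Big(\frac{D_m}n+\frac{\sqrt{D_m}\,\ln n}{n_c}\Big)\Big\}. \tag{3.2}$$

**Remark 3.1.** The inequality $\sqrt{(1-y)_+}\ge1-y$ gives
$$n_c\ge n\exp\big(-\ln N/(c\ln n)\big). \tag{3.3}$$
If $N\le n^\epsilon$, the remainder in (3.2) is thus of order $(D_m+\sqrt{D_m}\ln n)/n$. This is $O(D_m/n)$ as soon as $D_m\ge\ln^2n$. Compared with Proposition 3.2 and Theorem 3.2 of [6], we need no Lipschitz condition, no geometric decay and no relation between $\theta$ and $\epsilon$. We do use the bound $B$.

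For comparison, here is what the same procedure gives under absolute regularity.

**Proposition 3.2.** *Assume* [M]*, $f\le B$ and $\beta(\tau)\le(1+\tau)^{-\gamma}$ with $\theta>1$. Let $\kappa>0$ be arbitrary and $\ln N\le\kappa\ln^2n$. Take for $K$ the power of two in $[\ln(nN),2\ln(nN))$. Then, for a suitable $\lambda$ and large $n$, inequality* (3.2) *holds with $\ln(nN)/n$ in place of $\ln n/n_c$.*

### 3.2. The lower bound

Let $E=[0,1]^N$ with Lebesgue measure. Fix a smooth function $\psi$ supported in $(0,1)$, with $\int\psi=0$, $\int\psi^2=1$ and $|\psi|\le2$. For $1\le j\le D$ put $\psi_j(x)=\sqrt D\,\psi(Dx-j+1)$. The spaces
$$S_i=\operatorname{span}\{1,\psi_1(x_i),\dots,\psi_D(x_i)\},\qquad 1\le i\le N, \tag{3.4}$$
satisfy [M] with $\Phi=2$. For $0<\varepsilon\le1/4$ and $\sigma\in\{-1,1\}^D$, set
$$g_\sigma=1+\varepsilon D^{-1/2}\sum_j\sigma_j\psi_j .$$
This is a density with values in $[1/2,3/2]$, and $x\mapsto g_\sigma(x_i)$ belongs to $S_i$.

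**Theorem 3.3.** *Let $\theta>0$ and $c>c_\theta$. There is $C=C(\theta,c)\ge16$ such that, for all $n\ge2$, $N\ge1$, $D\ge1$ and*
$$\varepsilon^2\le\frac1C\min\Big\{1,\ \frac Dn+\frac{\sqrt D}{n_c}\Big\},$$
*every estimator $\hat f$ satisfies $\sup\mathbb E\|\hat f-f\|^2\ge\varepsilon^2/C$. The supremum runs over the stationary processes satisfying* [AR] *whose marginal density is one of the functions $g_\sigma(x_i)$. The result holds in discrete and in continuous time.*

In discrete time, the processes used in the proof even satisfy $\rho(k)\le(1+k)^{-\gamma}$.

### 3.3. Adaptation to unknown smoothness

Let $\varphi_0=1,\varphi_1,\varphi_2,\dots$ be the trigonometric basis of $\mathbb L_2[0,1]$. For $a,L>0$, consider the densities on $[0,1]^p$ of the form $f(x)=g(x_i)$, where $i$ is unknown, $g\le2$ and
$$\sum_{j\ge1}j^{2a}\langle g,\varphi_j\rangle^2\le L^2.$$
Let $R_n$ be the minimax quadratic risk over all stationary processes satisfying [AR] with such a marginal density.

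**Corollary 3.4.** *Let $\theta>1$ and $\ln p/\ln^2n\to\kappa\in[0,c_\theta)$. In discrete and in continuous time,*
$$\lim_{n\to\infty}\frac{-\ln R_n}{\ln n}=\min\Big\{\frac{2a}{2a+1},\ \frac{4a}{4a+1}\sqrt{1-\frac\kappa{c_\theta}}\Big\}. \tag{3.5}$$
*If $\kappa<\kappa_a:=c_\theta(8a+3)/(4a+2)^2$, then $R_n\asymp n^{-2a/(2a+1)}$. If the bound in* [AR] *is imposed on $\beta$ instead of $\alpha$, the minimax risk is of order $n^{-2a/(2a+1)}$ for every finite $\kappa$.*

*Proof.* Use the models $\operatorname{span}\{\varphi_j(x_i):0\le j<D\}$, for $i\le p$ and $D\le n$. Then $N=pn$ and $\Phi=\sqrt2$. For the right index $i$, the squared bias is at most $L^2D^{-2a}$. Let $\kappa<c<c_\theta$, and take $D$ of order $\min\{n^{1/(2a+1)},(n_c/\ln n)^{2/(4a+1)}\}$ in (3.2). This gives
$$R_n\le C\big(n^{-2a/(2a+1)}+(n_c/\ln n)^{-4a/(4a+1)}\big).$$

For the converse, the $k$-th derivative of $g_\sigma-1$ has norm at most $C_k\varepsilon D^k$. By interpolation, $g_\sigma$ is in the Sobolev ball when $\varepsilon$ is a small multiple of $D^{-a}$. Apply Theorem 3.3 with $N=p$ and $c>c_\theta$, first for $D=\lceil n^{1/(2a+1)}\rceil$ and then for $D=\lceil n_c^{2/(4a+1)}\rceil$. We obtain
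$$R_n\ge C^{-1}\big(n^{-2a/(2a+1)}+n_c^{-4a/(4a+1)}\big).$$

In both bounds $n_c=n^{\sqrt{1-\kappa/c}+o(1)}$. Letting $c\to c_\theta$ proves (3.5). When $\kappa<\kappa_a$, the first term dominates for $c$ close to $c_\theta$. The last assertion follows from Proposition 3.2 and the part of Section 6.5 that uses independent observations or their Poisson time change. $\square$

The estimators used here do not depend on $a$ or $L$. The exponent $4a/(4a+1)$ is that of the squared separation rate in goodness-of-fit testing [10]. For $\kappa_a<\kappa<c_\theta$, the two mixing conditions thus lead to different powers of $n$, although their coefficients obey the same bound.

## 4. A result for exponentially large collections

When the $S_m$ are mutually orthogonal, one can select among all $2^N$ sums of them without changing $n_c$. Let $\check f$ be the projection of $\sum_mt_m$ on the ball $\{\|t\|^2\le B\}$. For $\Lambda\subset\mathcal M$, put $f_\Lambda=\sum_{m\in\Lambda}f_m$.

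**Theorem 4.1.** *Under the assumptions of Theorem 3.1, suppose that the $S_m$ are mutually orthogonal. Then*
$$\mathbb E\|\check f-f\|^2\le\inf_{\Lambda\subset\mathcal M}\Big\{4\|f-f_\Lambda\|^2+C\sum_{m\in\Lambda}\Big(\frac{D_m}n+\frac{\sqrt{D_m}\,\ln n}{n_c}\Big)\Big\}+\frac Cn .$$

For example, one may select among all subsets of the first $n$ trigonometric functions, at a cost of order $\ln n/n$ per coefficient.

## 5. Some considerations about the penalty

The random term $\delta_m^2$ in our criterion has no counterpart in the classical procedure. In discrete time, that procedure computes the projection estimators $\hat f_m$ from the whole sample and minimizes $-\|\hat f_m\|^2+\operatorname{pen}(m)$. The next result shows that no penalty depending only on the dimension can replace our criterion.

**Proposition 5.1.** *Add the space $S_0$ of constant functions to the collection* (3.4)*. Let $\theta>0$, $c>c_\theta$, $\ln N/\ln^2n\to\kappa\in(0,\infty)$ and $D\le n_c$. For large $n$ and every deterministic penalty taking the same value on $S_1,\dots,S_N$, there is a stationary sequence satisfying* [AR]*, with density $f\le2$ in one of the models, on which the penalized projection estimator has risk at least $C^{-1}D/n_c$. The constant $C$ depends only on $(\theta,c)$.*

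For $\theta>1$, $\kappa<c_\theta$ and $D$ a positive power of $n$, this exceeds the bound of Theorem 3.1 by a power of $n$, once both values of $c$ are close enough to $c_\theta$.

Our results have several limits. The estimator uses $\theta$, $B$ and $\Phi$, and we do not address its computation. The upper bounds exclude $\theta\le1$. Theorem 4.1 needs orthogonality and [M], so it does not cover the irregular partitions of [6]. In continuous time, the lower bound uses piecewise constant paths, and says nothing about the faster rates available for irregular paths.

## 6. Proofs

The letter $C$ denotes constants depending only on the fixed parameters of the statement being proved.

### 6.1. Three useful lemmas

Let $U$ and $V$ be bounded random variables in a separable Hilbert space, measurable with respect to two $\sigma$-fields whose strong mixing coefficient is $\alpha$. Dehling and Philipp [8] proved that
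$$|\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle|\le10\,\alpha\,\|U\|_\infty\|V\|_\infty . \tag{6.1}$$
This also follows from the scalar covariance inequality and Grothendieck's inequality.

Write $\nu_l(t)=P_l(t)-\langle t,f\rangle$ and $\xi_l^m=Y_l^m-f_m$. Let $\tilde\xi_l^m$ equal $\xi^m_l$ if $\|\xi_l^m\|^2\le\sqrt\lambda\,D_m/q$, and $0$ otherwise.

**Lemma 6.1.** *Assume* [AR] *with $\theta>1$,* [M] *and $f\le B$. With $C$ independent of $\lambda$, we have*
$$\mathbb E\|\xi_l^m\|^2\le\frac{CD_m}q,\qquad \mathbb E\,\nu_l(t)^2\le\frac{C\sqrt{D_m+D_{m'}}}q\,\|t\|^2\quad(t\in S_m+S_{m'}).$$
*If $D_m\le q^2$ and $l\ne l'$, then $\mathbb E\langle\tilde\xi_l^m,\tilde\xi_{l'}^m\rangle^2\le C\lambda D_m/q^2$.*

*Proof.* Let $S=S_m+S_{m'}$ and $D=D_m+D_{m'}$. For an orthonormal basis $(\varphi_j)$ of $S$, put $\varphi(x)=\sum_j\varphi_j(x)\varphi_j$. By [M], $\|\varphi(x)\|^2\le\Phi^2D$.

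Define the operator $\Gamma_\tau$ on $S$ by $\langle t,\Gamma_\tau t'\rangle=\operatorname{Cov}(t(X_0),t'(X_\tau))$. Its operator norm is at most $B$. Apply (6.1) to $O\varphi(X_0)$ and $\varphi(X_\tau)$, and take the supremum over the isometries $O$ of $S$. This bounds the nuclear norm of $\Gamma_\tau$ by $10\Phi^2D\,\alpha(|\tau|)$. Therefore
$$\|\Gamma_\tau\|_{\rm HS}\le\sqrt{10B\Phi^2D\,\alpha(|\tau|)}.$$

The covariance operator $\Sigma$ of $\nu_l$ on $S$ is the average of $\Gamma_{s-s'}$ over $s,s'$ in one block. Since $\gamma>2$, both $\alpha$ and $\sqrt\alpha$ are summable and integrable. Hence
$$\operatorname{tr}\Sigma\le CD/q,\qquad \|\Sigma\|_{\rm HS}\le C\sqrt D/q.$$
This proves the first two bounds.

Now take $m'=m$. We have $0\le\mathbb E(\tilde\xi_l^m\otimes\tilde\xi_l^m)\le\Sigma$, and distinct blocks are at distance at least $q$. Inequality (6.1) in $S\otimes S$ gives
$$\mathbb E\langle\tilde\xi_l^m,\tilde\xi_{l'}^m\rangle^2\le\|\Sigma\|_{\rm HS}^2+10\,\alpha(q)\,\lambda D_m^2/q^2 .$$
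It remains to note that $\alpha(q)D_m\le q^{2-\gamma}\le1$. $\square$

**Lemma 6.2.** *Consider $r$ events depending on consecutive time intervals of length $L$, each of probability at most $p\le1$. The probability that at least $y$ of them occur is at most $2^{r+1}p^{y/2}+2r\alpha(L)$.*

*Proof.* Split the events according to the parity of their rank. If $F$ is one of them and $\mathcal G$ is generated by the earlier events of the same parity, then $\mathbb E|\mathbb P(F\mid\mathcal G)-\mathbb P(F)|\le2\alpha(L)$. By induction, the joint law of the indicators in a class of size $r'$ is within $2r'\alpha(L)$ of the product law in total variation. Under the product law, at least $y/2$ events occur with probability at most $2^rp^{y/2}$. $\square$

**Lemma 6.3.** *Let $U_1,\dots,U_Q$ be random subsets of $\{1,\dots,N\}$. Suppose that they depend on time intervals listed in increasing order, at mutual distance at least $L$, and that $\mathbb P(i\in U_k)\le p$ for all $i,k$. Let $U^{(z)}$ be the set of indices belonging to at least $z$ of them. For each integer $z\ge1$, there is a random variable $W_z\ge0$ such that*
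$$|U^{(2z)}|\le W_z|U^{(z)}|,\qquad \mathbb EW_z\le Q^2p+10Q\alpha(L).$$

*Proof.* For $h<Q$, let $V_h$ be the set of indices belonging to at least $z$ of $U_1,\dots,U_h$. Define $V'_h$ in the same way from $U_{h+1},\dots,U_Q$. Both sets are contained in $U^{(z)}$, and $U^{(2z)}\subset\bigcup_h(V_h\cap V'_h)$.

Let $u_h=\mathbb 1_{V_h}/\sqrt{|V_h|}\in\mathbb R^N$, with $u_h=0$ if $V_h$ is empty, and define $u'_h$ likewise. Then $|V_h\cap V_h'|\le\langle u_h,u'_h\rangle|U^{(z)}|$, so we may take $W_z=\sum_h\langle u_h,u_h'\rangle$.

By the Cauchy–Schwarz inequality, $(\mathbb Eu_h(i))^2\le Qp\,\mathbb Eu_h(i)^2$. Thus $\|\mathbb Eu_h\|^2\le Qp$, and similarly for $u_h'$. We conclude by (6.1). $\square$

### 6.2. A substitute for the union bound

**Proposition 6.4.** *Assume* [AR] *and let $0<\kappa<c<c_\theta$. There are $p_0,C_1,C,n_0>0$, depending only on $(\theta,\kappa,c)$, such that the following holds for $n\ge n_0$ and $\ln N\le\kappa\ln^2n$.*

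*Let $K$ be given by* (3.1)*, and let $I_1,\dots,I_K$ be consecutive intervals of length $\ell$, with $n/2\le K\ell\le n$. Let $A_k\subset\{1,\dots,N\}$ depend on the observations in $I_k$, with $\mathbb P(i\in A_k)\le p_0$ for all $i,k$. Then*
$$\mathbb P(\text{some }i\text{ belongs to more than }K/4\text{ of the }A_k)\le Cn^{-\gamma}.$$

*Proof.* **Scales.** Put $e=\sqrt{1-\kappa/c}$, so that $n_c\ge n^e$, and put $\gamma_1=2c\ln2<\gamma$. Choose an integer $s$ such that $(3+\gamma)/s<(\gamma-\gamma_1)e/2$. Choose powers of two $x$ and $R$ with $(2s+2)x\le1/8$ and $R\ge48s\gamma$. Let $r$ be the power of two in $[\gamma\ln n,2\gamma\ln n)$.

If $C_1\ge2\gamma R$ and $n$ is large, we can write $K=rQ_1\cdots Q_sR$, where each $Q_j$ is a power of two and $1\le Q_j\le2n^{1/s}$. A *cell of level $0$* is a group of $r$ consecutive intervals $I_k$. A *cell of level $j$* is a group of $Q_j$ consecutive cells of level $j-1$, called its children. The length $L_j$ of a cell of level $j$ satisfies, for large $n$,
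$$n^{e/2}\le L_0\le2\gamma n_c/C_1,\qquad L_s\ge n/(2R),\qquad Q_j^2L_{j-1}^{-\gamma}\le n^{-1/s}L_j^{-\gamma_1}. \tag{6.2}$$
The last inequality follows from the choice of $s$.

For a cell $J$ of level $j$, let $A(J)$ be the set of indices $i$ that belong to $A_k$ for a proportion at least $(2j+2)x$ of the intervals $I_k\subset J$.

**One index.** Cut $J$ into $r$ equal parts. If $i\in A(J)$, then in at least $xr$ parts the corresponding proportion is at least $x$. For a given part, this has probability at most $p_0/x$. Choose $p_0$ such that $2(p_0/x)^{x/2}\le\exp(-1)$. Lemma 6.2 gives
$$\mathbb P(i\in A(J))\le2\exp(-r)+2r\alpha(L_j/r)\le4r^{1+\gamma}L_j^{-\gamma}. \tag{6.3}$$

**Sizes of the lists.** Put $d_j=\max\{0,\log_2(xQ_j/2)\}$, which is an integer. Define
$$N_0=N,\quad N_j=Q_jL_j^{-\gamma_1d_j}N_{j-1},\qquad \omega_0=0,\quad\omega_j=\omega_{j-1}/x+n^{-1/(2s)}.$$
We prove by induction that $\mathbb P(|A(J)|>N_j)\le\omega_j$ for every cell $J$ of level $j$. This is clear for $j=0$.

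Let $j\ge1$. Call a child $J'$ *large* if $|A(J')|>N_{j-1}$. Put $U(J')=\emptyset$ for a large child and $U(J')=A(J')$ otherwise. This set depends only on the observations in $J'$. By Markov's inequality, at most $xQ_j$ children are large, except on an event of probability at most $\omega_{j-1}/x$.

An index in $A(J)$ belongs to $A(J')$ for at least $2xQ_j$ children. Outside the exceptional event, it therefore belongs to at least $xQ_j$ of the sets $U(J')$, and to at least $2^{d_j}$ of those whose rank has a given parity.

Apply Lemma 6.3 to each parity class, with $z=1,2,\dots,2^{d_j-1}$. By (6.2) and (6.3),
$$\mathbb EW_z\le14r^{1+\gamma}Q_j^2L_{j-1}^{-\gamma}\le14r^{1+\gamma}n^{-1/s}L_j^{-\gamma_1}.$$
There are at most $2\log_2n$ such variables. For large $n$, they are all at most $L_j^{-\gamma_1}$ with probability at least $1-n^{-1/(2s)}$. The sizes of the sets $U(J')$ add up to at most $Q_jN_{j-1}$. Hence $|A(J)|\le N_j$, which completes the induction.

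**The last lists are empty.** We have
$$\sum_j\log_2Q_j\,\ln L_j=\frac1{\ln2}\sum_j(\ln L_j-\ln L_{j-1})\ln L_j\ge\frac{\ln^2L_s-\ln^2L_0}{2\ln2}.$$
It follows that
$$\ln N_s\le\ln N-c(\ln^2L_s-\ln^2L_0)+C_2\ln n,\qquad C_2=1+s\gamma\log_2(2/x).$$
By (6.2),
$$\ln^2L_s\ge\ln^2n-2\ln(2R)\ln n,\qquad\ln^2L_0\le\ln^2n_c-e\ln\big(C_1/(2\gamma)\big)\ln n .$$
Since $\ln N=c(\ln^2n-\ln^2n_c)$, a large enough $C_1$ gives $N_s<1$. Each of the $R$ cells of level $s$ thus has a nonempty list with probability at most $\omega_s\le n^{-1/(3s)}$.

By Lemma 6.2, the probability that at least $R/8$ of these lists are nonempty is at most
$$2^{R+1}n^{-R/(48s)}+2R\alpha(L_s)\le Cn^{-\gamma}.$$
Otherwise, every index belongs to a proportion at most $1/8+(2s+2)x\le1/4$ of the $A_k$. $\square$

### 6.3. Proofs of Theorem 3.1, Proposition 3.2 and Theorem 4.1

The loss never exceeds $4B$, so the bounds are trivial for discarded models. Fix a retained model $*$. Say that $k$ is *good for $m$* if the following three conditions hold:

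(a) $\xi_l^m=\tilde\xi_l^m$ for $l=2k-1$ and $l=2k$;

(b) $|\langle\xi_{2k-1}^m,\xi_{2k}^m\rangle|\le\eta_m$ and $|\langle\xi_{2k-1}^*,\xi_{2k}^*\rangle|\le\eta_*$;

(c) $|(\nu_{2k-1}+\nu_{2k})(f_m-f_*)|^2\le(\eta_m+\eta_*)\|f_m-f_*\|^2$.

By Lemma 6.1 and Markov's inequality, $k$ fails to be good for $m$ with probability at most $C/\sqrt\lambda$. Choose $\lambda$ so that this is at most $p_0$.

Let $\Omega$ be the event that every retained model has at least $3K/4$ good indices. Apply Proposition 6.4 with $\ell=4q$, taking for $A_k$ the set of models for which $k$ is not good. We get $\mathbb P(\Omega^c)\le Cn^{-\gamma}$. Since $*$ is fixed, this involves at most $N$ families of events, and not $N^2$. On $\Omega$, we have $f_m\in\mathcal C_m$ for every retained $m$.

**The diameters.** Work on $\Omega$. Let $t\in\mathcal C_m$ and $\Delta=t-f_m$. At least $K/2$ indices $k$ are good for $m$ and satisfy the constraint defining $t\in\mathcal C_m$. For each of them, expanding $\langle\xi^m_{2k-1}-\Delta,\xi^m_{2k}-\Delta\rangle\le\eta_m$ gives
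$$\|\Delta\|^2\le2\eta_m+\langle\Delta,\tilde\xi^m_{2k-1}+\tilde\xi^m_{2k}\rangle .$$
Average over these indices. We obtain $\|\Delta\|^2\le2\eta_m+2\|\Delta\|\,\|\bar\xi\|$, where $\bar\xi$ is an average of at least $K$ of the vectors $\tilde\xi^m_l$. Consequently
$$\|\Delta\|^2\le4\eta_m+\frac4{K^2}\sum_{l,l'\le2K}|\langle\tilde\xi_l^m,\tilde\xi_{l'}^m\rangle| .$$
The right-hand side does not depend on $t$. Lemma 6.1 and $Kq\ge n/8$ now yield
$$\mathbb E(\delta_m^2\mathbb 1_\Omega)\le C\big(D_m/n+\sqrt{D_m}/q\big). \tag{6.4}$$

**The selection.** Put $b_m=\|f-f_m\|^2=\|f\|^2-\|f_m\|^2$. We have
$$\langle Y^m_{2k-1},Y^m_{2k}\rangle=\|f_m\|^2+(\nu_{2k-1}+\nu_{2k})(f_m)+\langle\xi^m_{2k-1},\xi^m_{2k}\rangle .$$
On $\Omega$, if $m$ or $m'$ equals $*$, conditions (b) and (c) therefore give
$$|T(m,m')-(b_m-b_{m'})|\le\tfrac14\|f_m-f_{m'}\|^2+2(\eta_m+\eta_{m'})\le\tfrac12(b_m+b_{m'})+2(\eta_m+\eta_{m'}).$$
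Hence
$$\operatorname{crit}(*)\le\tfrac32b_*+4\eta_*+\delta_*^2,\qquad \operatorname{crit}(\hat m)\ge\tfrac12b_{\hat m}-\tfrac32b_*-4\eta_*+\delta_{\hat m}^2 .$$
Both $\tilde f$ and $f_{\hat m}$ belong to $\mathcal C_{\hat m}$. Thus, on $\Omega$,
$$\|\tilde f-f\|^2\le b_{\hat m}+\delta_{\hat m}^2\le6b_*+16\eta_*+2\delta_*^2 .$$
Take expectations, and use (6.4) and $1/q\le C\ln n/n_c$. The event $\Omega^c$ contributes at most $C/n$. This proves Theorem 3.1.

**Proposition 3.2.** Only the bound on $\mathbb P(\Omega^c)$ changes. Choose $p_0$ with $2p_0^{1/8}\le\exp(-1)$. Apply Berbee's lemma [3] to the sets $A_k$ of each parity, and use a union bound for the coupled sets. This gives
$$\mathbb P(\Omega^c)\le K\beta(4q)+N2^{K+1}p_0^{K/8}\le C/n .$$
Here $1/q\le C\ln(nN)/n$, and the result follows.

**Theorem 4.1.** On $\Omega$, we have $\|t_m-f_m\|\le\delta_m$ for each retained model. For every model, minimality of the norm gives $\|t_m\|\le\|f_m\|$, and hence $\|t_m-f_m\|\le2\|f_m\|$. If $\Lambda$ contains only retained models, orthogonality yields
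$$\|\check f-f\|^2\le4\|f-f_\Lambda\|^2+\sum_{m\in\Lambda}\delta_m^2\quad\text{on }\Omega .$$
We conclude by (6.4). For any other $\Lambda$, the bound is trivial. $\square$

### 6.4. A mixing sequence that imitates a signal

Let $Z=(Z_t)_{t\in\mathbb Z}$ be a stationary sequence of random probability measures on $[0,1]$, whose mean is Lebesgue measure. Given $Z$, let the variables $V_t$ be independent with laws $Z_t$. We call $Z$ an *$M$-pattern* if, for all $u\le M$ and $g\in\mathbb L_2([0,1]^u)$,
$$\mathbb E\big[\mathbb E(g(V_1,\dots,V_u)\mid Z)^2\big]\le2\int g^2. \tag{6.5}$$

**Proposition 6.5.** *Let $c>c_\theta$ and $A=2\gamma+6$. There is $M_0=M_0(\theta,c)$ with the following property. For every $M\ge M_0$ and every $M$-pattern, there is a stationary sequence $(\zeta_t)$ with uniform marginals such that $\rho(k)\le(1+k)^{-\gamma}$ and, for all $n\ge M$,*
$$\operatorname{Law}(\zeta_1,\dots,\zeta_n)\ge\tfrac12M^{-A}\exp\big(-c(\ln^2n-\ln^2M)\big)\operatorname{Law}(V_1,\dots,V_n).$$

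*Proof.* Throughout, $o(1)$ refers to $M\to\infty$, uniformly in the lag and in the pattern.

**Construction.** Define a law $w$ on the positive integers by
$$w(L)=M^{-A}\exp\big(-c(\ln^2L-\ln^2M)\big)\qquad(L\ge M),$$
with the remaining mass at $L=1$. Since $w(L)\le M^{-A}(L/M)^{-2c\ln M}$ for $L\ge M$, we have for large $M$
$$\sum_{L\ge M}L^{2\gamma+4}w(L)\le2/M. \tag{6.6}$$
Put $\bar w(u)=\sum_{L\ge u}w(L)$ and $\bar\ell=\sum_LLw(L)=1+o(1)$.

Partition $\mathbb Z$ into intervals, called *words*, by a stationary renewal process with length distribution $w$. Give each word an independent copy of $(Z,V)$, and let $\zeta_t$ be the value $V_t$ of the copy attached to the word containing $t$. The sequence is stationary with uniform marginals. The set $\{1,\dots,n\}$ is a word with probability $w(n)/\bar\ell\ge w(n)/2$, which proves the domination.

**Decomposition of a covariance.** Let $k\ge1$. Let $g$ and $h$ be centered functions, of variance one, of $(\zeta_t)_{t\le0}$ and $(\zeta_t)_{t\ge k}$ respectively. Suppose that the word containing $0$ has $u\ge1$ points at or before $0$ and $x\ge0$ points after $0$. Suppose that the word containing $k$ has $y\ge0$ points before $k$ and $v\ge1$ points at or after $k$.

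Let $G(u,Z)$ be the conditional mean of $g$ given $u$ and the pattern of the word containing $0$. Define $H(v,Z)$ symmetrically. Let $R_j$ be the probability that a renewal process started at $0$ has a renewal at $j$, with $R_0=1$ and $R_j=0$ for $j<0$.

According as $0$ and $k$ lie in the same word or not, we get $\mathbb E(gh)=T_1+T_2$, where
$$T_1=\bar\ell^{-1}\sum_{u,v}w(u+v+k-1)\,\mathbb E[G(u,Z)H(v,Z)],$$
$$T_2=\sum_{x,y}a(x)b(y)\,\bar\ell R_{k-1-x-y}.$$
Here $a(x)=\bar\ell^{-1}\sum_uw(u+x)\mathbb EG(u,Z)$ is the expectation of $g$ on the event that the first word ends at $x$. The quantity $b(y)$ is defined likewise from $h$.

**Different words.** We have $\sum_xa(x)=0$ and $|a(x)|\le\sqrt{\bar w(x+1)}$. Bounding $|a(0)|$ by $\sum_{x\ge1}|a(x)|$ and using (6.6), we find $\sum_x(1+x)^\gamma|a(x)|=o(1)$. The same holds for $b$.

The generating function of $(R_j)$ is $1/((1-z)F(z))$, where $F(z)=\sum_{j\ge0}\bar w(j+1)z^j$ and $F(1)=\bar\ell$. Consider the Banach algebra of power series $\sum_j c_jz^j$ with norm $\sum_j(1+j)^\gamma|c_j|$. By (6.6), $\|F-1\|\le1/2$, so $\|1/F\|\le2$. The $R_j$ are the partial sums of the coefficients of $1/F$. Thus
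$$|\bar\ell R_j-1|\le3(1+j_+)^{-\gamma}\qquad(j\in\mathbb Z).$$
As $a$ sums to zero, we may replace $\bar\ell R_j$ by $\bar\ell R_j-1$ in $T_2$. For $j=k-1-x-y$, we have $k\le(1+j_+)(1+x)(1+y)$. Therefore $|T_2|=o(1)k^{-\gamma}$.

**The same word.** Put $G_u^2=\mathbb EG(u,Z)^2$. Jensen's inequality gives $\sum_u\bar w(u)G_u^2\le\bar\ell$.

For $u<M$, there is a second bound. Given that a word ends at $-u$, integrate $g$ over all variables up to time $-u$. This leaves a function $\tilde g$ of the last $u$ values. With probability $w(1)^u/\bar\ell\ge1/2$, each of the last $u$ points is a word by itself, and their values are then independent and uniform. Hence $\int\tilde g^2\le2$, and (6.5) gives $G_u^2\le4$.

Set $\pi(u)=1/M$ for $u<M$ and $\pi(u)=\bar w(u)$ for $u\ge M$. Then $\sum_u\pi(u)G_u^2\le6$, and the same is true for $H$. By the Cauchy–Schwarz inequality,
$$T_1^2\le36\sum_{u,v}\frac{w(L)^2}{\pi(u)\pi(v)},\qquad L=u+v+k-1. \tag{6.7}$$
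Only values $L\ge\max(M,k)$ contribute, each through at most $L$ pairs $(u,v)$.

If $u<M$ or $v<M$, the summand is at most $Mw(L)$. By (6.6), these terms add up to $o(1)k^{-2\gamma}$.

Suppose now that $u,v\ge M$. Summing $w$ over $[u,u+u/\ln u]$ gives $\bar w(u)\ge\exp(-3c)\,u\,w(u)/\ln u$. The function $\chi(u)=c\ln^2u-\ln u$ is increasing and concave on $[M,\infty)$ for large $M$, so $\chi(u)+\chi(v)\le2\chi(L/2)$. The summand is therefore at most
$$C\ln^2L\;\exp\big(-2c\ln^2L+2\chi(L/2)\big)\le C\,L^{-2-4c\ln2}\ln^2L .$$
Since $4c\ln2>2\gamma$, these terms also add up to $o(1)k^{-2\gamma}$.

We have shown that $\rho(k)\le o(1)k^{-\gamma}$, which is at most $(1+k)^{-\gamma}$ for large $M$. $\square$

### 6.5. Proof of Theorem 3.3

**Reduction to discrete time.** Let $(X_k)$ be a stationary sequence with $\rho(k)\le(1+k)^{-\gamma}$. Let $\Pi$ be an independent two-sided Poisson process of rate $2(1+\gamma)$, with $\Pi(0)=0$. The process $X_{\Pi(\tau)}$ is stationary and has the same marginal law.

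Given $\Pi$, the probability of an event before time $0$ depends only on the increments of $\Pi$ before $0$. The probability of an event after time $\tau$ depends only on its increments after $\tau$. These increments are independent, so
$$\alpha(\tau)\le\tfrac14\mathbb E(1+\Pi(\tau))^{-\gamma}\le\tfrac14\big((1+\tau)^{-\gamma}+\mathbb P(\Pi(\tau)<\tau)\big)\le(1+\tau)^{-\gamma}.$$
The last step uses the Chernoff bound $\mathbb P(\Pi(\tau)<\tau)\le\exp(-\gamma\tau)$. If the $X_k$ are independent, the same argument gives $\beta(\tau)\le\mathbb P(\Pi(\tau)=0)\le(1+\tau)^{-\gamma}$.

With probability at least $1/2$, the path on $[0,n]$ involves at most $n'=\lceil4(1+\gamma)n\rceil+1$ values of the sequence. It thus suffices to bound a Bayes risk from below for $n'$ discrete observations. In discrete time, take $n'=n$.

**The term $D/n$.** Take independent observations with density $g_\sigma(x_1)$. If $\sigma$ and $\sigma'$ differ in one place, then $\|g_\sigma-g_{\sigma'}\|^2=4\varepsilon^2/D$, and the $\chi^2$ divergence between these densities is at most $8\varepsilon^2/D$. Assouad's lemma [19, Chapter 2] gives a Bayes risk at least $\varepsilon^2/C$ whenever $\varepsilon^2\le\min\{1/16,D/(8n')\}$.

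By (3.3), this proves the theorem when $\ln N\le C_3\ln n$, for any fixed $C_3$. It also covers bounded $n$.

**The term $\sqrt D/n_c$.** Suppose now that $\ln N>C_3\ln n$. Fix $c'\in(c_\theta,c)$ and put $M=\max\{M_0(\theta,c'),\lceil n_c\rceil\}$. We may assume $M\le n$. Since $M\le Cn_c$, it suffices to treat $\varepsilon^2\le\min\{1/16,\sqrt D/M\}$.

Draw $\sigma$ uniformly, and let $Z_t$ have density $g_\sigma$ for every $t$. We check (6.5). The operator $g\mapsto\mathbb E(g(V_1,\dots,V_u)\mid\sigma)$, composed with its adjoint, has the nonnegative symmetric kernel
$$\big(1+\varepsilon^2\langle\sigma,\sigma'\rangle/D\big)^u .$$
For $u\le M$, its average over $\sigma'$ is at most $\exp(u^2\varepsilon^4/(2D))\le2$. Schur's test shows that $Z$ is an $M$-pattern.

Let $\zeta$ be given by Proposition 6.5 with the constant $c'$, and let $\mathbb Q$ be the law of $(V_1,\dots,V_{n'})$. The law of $(\zeta_1,\dots,\zeta_{n'})$ has the form $\varpi\mathbb Q+(1-\varpi)\mathbb Q'$, where
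$$\ln(1/\varpi)=\ln2+A\ln M+c'(\ln^2n'-\ln^2M)\le(c'/c)\ln N+C\ln n .$$
For $C_3$ large enough, we get
$$N\varpi\ge2. \tag{6.8}$$

For each $(i,\sigma)$, consider the process in $[0,1]^N$ with independent coordinates, in which coordinate $i$ is i.i.d. with density $g_\sigma$ and the others are copies of $\zeta$. Its marginal density is $g_\sigma(x_i)$. By the Csáki–Fischer theorem (see [5, Section 5]), the maximal correlation of a product of independent pairs is the largest of their maximal correlations. This process therefore satisfies $\rho(k)\le(1+k)^{-\gamma}$.

Draw $(i,\sigma)$ uniformly. Given $i$, the observed part of coordinate $i$ has law $\mathbb Q$. Mark each other coordinate independently with probability $\varpi$, and draw it from $\mathbb Q$ if it is marked and from $\mathbb Q'$ otherwise. Let $\Lambda$ consist of $i$ and the marked coordinates. Given $\Lambda$ and the data, $i$ is uniform on $\Lambda$. Every rule $\hat\imath$ thus satisfies
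$$\mathbb P(\hat\imath=i)\le\mathbb E|\Lambda|^{-1}=\frac{1-(1-\varpi)^N}{N\varpi}\le\frac12 .$$

Densities with different indices $i$ are at distance $\sqrt2\,\varepsilon$. Given $\hat f$, let $\hat\imath$ be the index of a nearest density. If $\hat\imath\ne i$, then $\|\hat f-f\|^2\ge\varepsilon^2/2$. The Bayes risk is therefore at least $\varepsilon^2/4$. $\square$

### 6.6. Proof of Proposition 5.1

Take $M$ and $\varpi$ as in Section 6.5, with $n'=n$. For large $n$, inequality (6.8) holds, $D\le M$ and $M\ln N=o(n)$.

Let $\Psi=(\psi_1,\dots,\psi_D)$, so that $|\Psi|^2\le4D$. Put
$$E_i=\Big|\frac1n\sum_{t\le n}\Psi(X_{t,i})\Big|^2,\qquad \vartheta=\operatorname{pen}(1)-\operatorname{pen}(0).$$
If $\max_iE_i>\vartheta$, the procedure selects a model with largest $E_i$. If $\max_iE_i<\vartheta$, it selects $S_0$.

**Case $\vartheta<D/(2M)$.** Let $Z_t$ be the Dirac mass at $U_{t\bmod M}$, where $U_0,\dots,U_{M-1}$ are independent and uniform. This is an $M$-pattern, since any $M$ consecutive $V_t$ are independent and uniform. Let all $N$ coordinates be independent copies of the associated sequence $\zeta$. Then $f=1$ and [AR] holds.

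By (6.8), with probability at least $1-\exp(-2)$ there is a coordinate for which $\{1,\dots,n\}$ is a word. For the first such coordinate, $E_i$ has the law of $E=|\sum_lp_l\Psi(U_l)|^2$, for some deterministic probability vector $(p_l)$ of length $M$. Independence and centering give
$$\mathbb EE=D\sum_lp_l^2\ge D/M,\qquad\mathbb EE^2\le3(\mathbb EE)^2+4D^2\sum_lp_l^4\le7(\mathbb EE)^2 .$$
The Paley–Zygmund inequality yields $\mathbb P(E\ge D/(2M))\ge1/28$. Thus $\max_iE_i\ge D/(2M)$ with probability at least $1/40$. On this event the loss equals $\max_iE_i$, so the risk is at least $D/(80M)$.

**Case $\vartheta\ge D/(2M)$.** Take independent observations with density $g_\sigma(x_1)$ and $\varepsilon^2=D/(16M)$. The bounded differences inequality and a union bound show that, with probability at least $1/2$,
$$\max_i\sqrt{E_i}\le\varepsilon+C\sqrt{D\ln(2N)/n}.$$
For large $n$, the right-hand side is less than $\sqrt{D/(2M)}$. The procedure then selects $S_0$ and incurs the loss $\varepsilon^2$. The risk is at least $D/(32M)$.

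Since $M\le Cn_c$, both cases give the result. $\square$
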